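# Sharp Finite Time Bounds for the Pursuit Algorithm for Learning Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the number of iterations that the pursuit algorithm, with its best fixed learning parameter, needs to bring the probability of the optimal action above $1-\epsilon$ with confidence $1-\delta$, for $r$ actions and problem size $\theta$. For the continuous algorithm we give an explicit bound of order $r\theta^{-2}\ln(r/\delta)\ln(1/\epsilon)$. We prove a matching lower bound, including the term $\ln r$, outside one extreme range of the parameters. We also find the exact leading constant as $\epsilon,\delta\to0$. For the discretized algorithm and $\delta\le1/r$, the optimal order is shown to be $r\theta^{-2}\ln(1/\delta)\min\{r,1/\epsilon\}$. These results are used to compare the two algorithms with each other and with optimal PAC procedures.**

## I. Introduction

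A learning automaton looks for the best of finitely many actions by trying them at random and adjusting the probabilities with which it does so [2]. The pursuit algorithm estimates the mean reward of each action and moves these probabilities towards the action with the largest estimate. It has a continuous form and a discretized form [3].

Rajaraman and Sastry [1] asked how many iterations the algorithm needs. Suppose that there are $r$ actions and that the two largest mean rewards differ by at least $\theta$. The bound in their main theorem, for the continuous form, has order

$$\frac r{\theta^2}\,\ln\frac1\delta\;\ln\Big(\frac r{\theta^2}\ln\frac1\delta\Big)\,\ln\frac1\epsilon .$$

Their bound for the discretized form has $r$ in place of the last factor.

Martin and Tilak [4] observed that the proof uses an estimate for a single instant as if it held at all later instants together. They treated a vanishing learning parameter instead and gave a conservative iteration bound. Zhang *et al.* proved $\epsilon$-optimality with a fixed parameter for an absorbing continuous scheme [5] and for the discretized scheme [6]. They later re-established a finite time analysis of the discretized scheme using submartingales [7]. To our knowledge, no matching lower bound has been given for either algorithm.

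Let $K_c$ and $K_d$ be the least numbers of iterations that suffice for the continuous and the discretized algorithm. Our results are the following. In items 1 and 3, the parameters $\theta,\epsilon,\delta$ are below absolute constants, and $\asymp$ denotes equality up to absolute constant factors.

1. Unless both $\delta>1/r$ and $\epsilon<\exp(-r^{1/5000})$,
$$K_c\asymp \frac r{\theta^2}\ln\frac r\delta\,\ln\frac1\epsilon .$$
The upper bound is explicit and holds for all values of the parameters.

2. For fixed $r$ and $\theta$, as $\epsilon,\delta\to0$,
$$K_c=(1+o(1))\,\frac{\ln(1/\delta)\ln(1/\epsilon)}{\mathrm{Li}_2(\kappa(\theta)/r)} .$$
Here $\mathrm{Li}_2$ is the dilogarithm and $\kappa(\theta)\approx2\theta^2$ is defined in Section III. The denominator is also the exact exponent of the worst-case probability of failing to converge.

3. If $\delta\le1/r$, then
$$K_d\asymp\frac r{\theta^2}\ln\frac1\delta\,\min\Big\{r,\frac1\epsilon\Big\}.$$

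The upper bounds use the standard method of exponential supermartingales [12]. The lower bounds use changes of measure of the kind familiar from bandit problems [9].

The main difficulty is the term $\ln r$ in the lower bound. Other adaptive procedures avoid this term [8], so it cannot come from a bound valid for all algorithms. Such a term is known to be necessary for nonadaptive sampling [10], but pursuit is adaptive. We show that pursuit is too slow in distributing its extra samples among the actions that need them (Lemma 3.6).

Section II states the problem. Sections III and IV treat the continuous and the discretized algorithm. Section V compares the bounds, and Section VI relates them to PAC learning.

## II. Problem Formulation

### A. Learning Automata

The automaton has actions $\alpha_1,\dots,\alpha_r$, where $r\ge2$. At instant $k=0,1,\dots$ it draws an action $\alpha(k)$ from a probability vector $\mathbf p(k)$.

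The $n$-th use of $\alpha_i$ produces a reaction $\xi_{i,n}\in[0,1]$. (For reactions in $[0,M]$, divide $\theta$ by $M$.) The entries of the table $(\xi_{i,n})$ are independent, and those in row $i$ have a common law with mean $d_i$. The optimal action, which has the largest mean, is $\alpha_m$.

Each action is tried once before instant $0$. Let $Y_i(k)$ be the number of uses of $\alpha_i$ before instant $k$, including this trial, and let $\hat d_i(k)$ be the average of the corresponding reactions. Our upper bounds hold, with the same proofs, for any fixed number of initial trials.

The *leader* $M(k)$ is an index maximizing $\hat d_i(k)$. Ties are resolved by any fixed rule that uses past observations and independent random numbers.

### B. Problem Formulation

Let $\theta,\epsilon,\delta\in(0,1)$. Let $\Omega$ be the class of problems with $r$ actions whose *size* $d_m-\max_{j\ne m}d_j$ is at least $\theta$. We require

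$$\mathrm{Prob}[p_m(k)>1-\epsilon]\ge1-\delta\quad\text{for all }k\ge K\text{ and all problems in }\Omega. \tag{2.1}$$

**Definition 2.1:** $K_c$ is the least integer $K$ for which (2.1) holds for the continuous algorithm with some value of its learning parameter. $K_d$ is defined in the same way for the discretized algorithm.

**Remark 2.1:** The statements in [1] use one $K$ for all sufficiently small steps. This is not possible, since $\mathbf p(K)\to\mathbf p(0)$ as the step tends to zero. We therefore choose the step together with $K$. Our upper bounds hold even with "for all $k\ge K$" placed inside the probability.

The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $\delta_0$ is absolute and sufficiently small. We use three standard facts.

- **(F1)** *Ville's inequality* [12]. A nonnegative supermartingale with initial mean at most $1$ ever reaches the level $1/\gamma$ with probability at most $\gamma$.
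- **(F2)** *Hoeffding's maximal inequalities* [11], [12]. Let $Z(l)$ be the centered partial sums of i.i.d. variables in $[0,1]$. Then $\mathrm{Prob}[\max_{l\le n}|Z(l)|\ge a]\le2e^{-2a^2/n}$ and $\mathrm{Prob}[Z(l)\le-al\text{ for some }l\ge n]\le e^{-2a^2n}$.
- **(F3)** *Change of measure.* If $P(A)\ge1/2$, then $Q(A)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$. This follows from the data processing bound $\mathrm{KL}(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2$.

## III. Pursuit Algorithm: Continuous Case

### A. The Pursuit Algorithm

**Algorithm CPursuit:** Fix $\mu\in(0,1)$ and set $p_i(0)=1/r$. At instant $k$, draw $\alpha(k)$, update its estimate, and set

$$\mathbf p(k+1)=(1-\mu)\mathbf p(k)+\mu\,\mathbf e_{M(k)},$$

where $\mathbf e_i$ is the $i$-th unit vector.

*Notation:* Let $L_i(k)$ be the number of instants $t<k$ with $M(t)=i$. Put

$$\Lambda_i(k)=\sum_{t<k}p_i(t),\qquad \lambda=\frac1{r\mu},\qquad \rho=\ln\frac1{1-\mu},\qquad b_k=\frac{e^{-\rho k}}r .$$

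We have $p_i(k)=b_k$ as long as $\alpha_i$ has not led. In general,

$$p_i(k)\ge b_k\ge\frac1r\Big(1-\frac k{r\lambda}\Big),\qquad \sum_kb_k\le\lambda. \tag{3.2}$$

In particular,

$$\Lambda_i(k_0)\ge\lambda/4,\qquad\text{where }k_0=\lceil r\lambda/2\rceil. \tag{3.3}$$

Summing the update rule gives

$$\Lambda_i(k)=L_i(k)+\lambda-p_i(k)/\mu. \tag{3.4}$$

Finally, $1-p_m(K)\ge(r-1)b_K\ge e^{-\rho K}/2$, so (2.1) implies

$$K\ge\frac1\rho\ln\frac1{2\epsilon}. \tag{3.5}$$

### B. Analysis of Algorithm CPursuit

The first two lemmas do not depend on the rule for updating $\mathbf p$.

**Lemma 3.1:** Fix $i$, an instant $s$ and $a>0$. With probability at least $1-2e^{-a}$, for all $k\ge s$,

$$\tfrac12\big(\Lambda_i(k)-\Lambda_i(s)\big)-a\ \le\ Y_i(k)-Y_i(s)\ \le\ 2\big(\Lambda_i(k)-\Lambda_i(s)\big)+a .$$

This also holds conditionally on the whole table of reactions.

*Proof:* An indicator $I$ with mean $p$ satisfies $Ee^{I}\le e^{2p}$ and $Ee^{-I}\le e^{-p/2}$. Write $\Delta Y$ and $\Delta\Lambda$ for the increments from $s$. Then $e^{\Delta Y-2\Delta\Lambda}$ and $e^{\Delta\Lambda/2-\Delta Y}$ are supermartingales, whether or not we condition on the table. Apply (F1). □

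Let $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. For $0<u<1$ define

$$J(u)=\min_{0\le x\le1-u}\mathrm{kl}(x,x+u),\qquad \kappa(u)=1-e^{-J(u)} .$$

The minimum is attained only in the interior, because the slope is $-\infty$ at $x=0$ and the value is $+\infty$ at $x=1-u$. The function $J$ is convex, and hence continuous. Pinsker's inequality gives $J(u)\ge2u^2$. Taking $x=1/2$ then shows that $\kappa(u)\sim2u^2$ as $u\to0$.

The next lemma controls an estimate at all instants together. Factors of the form $1-\kappa p$ also occur in [4], where Hoeffding's bound is averaged over the sample count.

**Lemma 3.2:** Fix $i$, $u\in(0,1)$ and $\gamma>0$. Let $G(k)=\prod_{t<k}(1-\kappa(u)p_i(t))$, so that $G(k)\le e^{-\kappa(u)\Lambda_i(k)}$. Then

$$\mathrm{Prob}\big[\hat d_i(k)\le d_i-u\text{ and }G(k)\le\gamma\text{ for some }k\big]\le\gamma .$$

The same bound holds for the deviation $\hat d_i(k)\ge d_i+u$.

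*Proof:* Put $x=d_i-u$. We may assume $x\ge0$. For $s\ge0$, convexity gives

$$\varphi(s):=Ee^{-s(\xi_{i,1}-x)}\le e^{sx}(1-d_i+d_ie^{-s}).$$

The infimum of the right side is $e^{-\mathrm{kl}(x,d_i)}$. It is attained if $x>0$ and $d_i<1$, and otherwise $\mathrm{kl}(x,d_i)>J(u)$. So there is always an $s\ge0$ with $\varphi(s)\le1-\kappa(u)$.

Consider $\exp\{-sY_i(k)(\hat d_i(k)-x)\}$. At instant $k$ it is multiplied by a factor with conditional mean $1-p_i(k)+p_i(k)\varphi(s)\le1-\kappa(u)p_i(k)$. Its quotient by $G(k)$ is therefore a supermartingale with initial mean at most $1$. On the stated event the quotient reaches $1/\gamma$, so (F1) applies.

For the other deviation, replace $\xi$ by $1-\xi$. □

Define

$$K'=\Big\lceil\frac{2r\ln(r/\delta)}{1-e^{-\theta^2/2}}\Big\rceil\le\frac{7r}{\theta^2}\ln\frac r\delta. \tag{3.6}$$

**Lemma 3.3:** Suppose $r\lambda\ge K'$. For every problem in $\Omega$, with probability at least $1-\delta$, we have $M(k)=m$ for all $k\ge K'$.

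*Proof:* By (3.2), $\Lambda_i(K')\ge K'/(2r)\ge\ln(r/\delta)/\kappa(\theta/2)$. Apply Lemma 3.2 once to each action, with $u=\theta/2$ and $\gamma=\delta/r$. With probability at least $1-\delta$, for all $k\ge K'$ and $j\ne m$,

$$\hat d_m(k)>d_m-\theta/2\ge d_j+\theta/2>\hat d_j(k).\qquad\square$$

**Theorem 3.1:** Let $\mu\le1/K'$. For every problem in $\Omega$, with probability at least $1-\delta$,

$$1-p_m(k)<(1-\mu)^{k-K'}\quad\text{for all }k\ge K'.$$

Consequently, $K_c\le K'+\lceil K'\ln(1/\epsilon)\rceil$.

*Proof:* We have $1-p_m(K')<1$. On the event of Lemma 3.3, this quantity is multiplied by $1-\mu$ at every subsequent step. For the last assertion take $\mu=1/K'$. □

### C. Lower Bound for Algorithm CPursuit

We first show that the step has to be small.

**Lemma 3.4:** Let $\theta\le1/20$. For every $\mu$, there is a problem in $\Omega$ with $\mathrm{Prob}[p_m(k)\to0]\ge ce^{-C\theta^2\lambda}$. Hence, if (2.1) holds and $\delta\le\delta_0$, then

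$$\theta^2\lambda\ge c\ln(1/\delta)\ge1. \tag{3.7}$$

*Proof:* Suppose first that $\lambda\le10^4$. Give $\alpha_m$ Bernoulli reactions with mean $\frac12+\theta$, and give the other actions the constant reaction $\frac12$. With probability at least $\frac14\prod_k(1-b_k)\ge\frac14e^{-2\lambda}\ge c$, the first reaction of $\alpha_m$ is $0$ and $\alpha_m$ is never chosen again. In that case $p_m(k)\to0$.

Now let $\lambda>10^4$ and put $u=4/\sqrt\lambda$. Consider an auxiliary environment in which $\alpha_1$ has the constant reaction $\frac12$ and all other actions are Bernoulli with mean $\frac12-u$. Some $i\ge2$ satisfies $EL_i(k_0)\le k_0/(r-1)\le2\lambda$. For this $i$, consider three events.

- $L_i(k_0)\le16\lambda$. By Markov's inequality this fails with probability at most $1/8$.
- $\hat d_i(k)<\frac12$ for all $k\ge k_0$. By (3.3), Lemma 3.2 and $\kappa(u)\ge u^2$, this fails with probability at most $e^{-4}$.
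- The inequalities of Lemma 3.1 hold with $s=0$ and $a=3$. This fails with probability at most $2e^{-3}$.

When all three occur, $\alpha_i$ never leads from instant $k_0$ on, and $\Lambda_i(\infty)\le17\lambda$ by (3.4). Put $n=\lfloor700\lambda\rfloor$; the slack in this choice is used in Section IV. The event

$$A=\{p_i(k)\to0,\text{ and }Y_i(k)\le n\text{ for all }k\}$$

then has probability at least $1/2$. It depends on row $i$ only through the first $n$ entries.

Change the mean of $\alpha_i$ to $\frac12+\theta$. This gives a problem in $\Omega$ with $m=i$. The relative entropy for the $n$ entries is

$$n\,\mathrm{kl}(\tfrac12-u,\tfrac12+\theta)\le5n(u+\theta)^2\le C(1+\theta^2\lambda),$$

so (F3) gives the first assertion. Since (2.1) implies $\mathrm{Prob}[p_m(k)\to0]\le\delta$, inequality (3.7) follows. □

The next three lemmas produce the term $\ln r$.

**Lemma 3.5:** Let $Z$ be a random walk with steps uniform on $[-\frac12,\frac12]$. For integers $1\le n_1\le n_2$,

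$$\mathrm{Prob}\big[Z(l)\ge\sqrt{n_1}/8\text{ for all }n_1\le l\le n_2\big]\ge c\sqrt{n_1/n_2}.$$

*Proof:* The probability that $Z(n_1)\ge\sqrt{n_1}/4$ is positive for each $n_1$ and has a positive limit. It is therefore at least $c$.

Put $a=\sqrt{n_1}/8$. By Lévy's reflection inequality, a fresh walk stays at or above $-a$ for $n_2$ steps with probability at least $\mathrm{Prob}[|Z(n_2)|\le a]$. The density of $Z(n_2)$ is symmetric and unimodal, so this is at least

$$\frac a{\sqrt{n_2}}\,\mathrm{Prob}\big[|Z(n_2)|\le\sqrt{n_2}\big]\ge\frac{11a}{12\sqrt{n_2}}.\qquad\square$$

In Lemmas 3.6 and 3.7, $\alpha_m$ has the constant reaction $\frac12+\theta$, and the reactions of every other action are uniform on $[0,1]$. We assume that $\theta\le1/20$ and that $r$ exceeds a sufficiently large absolute constant $r_0$. Put

$$R=\lfloor r^{1/2500}\rfloor,\qquad T=\lfloor Rr\lambda\rfloor .$$

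**Lemma 3.6:** For every $\lambda\ge1$, the expected number of $j\ne m$ with $\Lambda_j(T)>3\lambda$ is at most $Cr/R^2$.

*Proof:* Put $p_*=1/(rR)$. We define two notions together, by recursion on $k$.

- An action $j\ne m$ is *quiet* at $k$ if fewer than $\lambda$ earlier instants have been charged to it.
- An instant $k<T$ is *charged* to $j$ if $M(k)=j$, the action $j$ is quiet at $k$, and $p_j(k+1)\ge p_*$.

Whether $k$ is charged is known before $\alpha(k)$ is drawn. Each action is charged at most $2\lambda$ times. If $j$ is quiet at $k\le T$, induction on $t\le k$ gives

$$p_j(t)\le b_t+p_*+\sum_{s<t,\ s\text{ charged to }j}\mu(1-\mu)^{t-1-s}.$$

Hence

$$p_j(k)\le3/r\quad\text{and}\quad\Lambda_j(k)\le3\lambda\qquad\text{if }j\text{ is quiet at }k\le T. \tag{3.8}$$

So every action counted in the lemma is charged at least $\lambda$ times. It suffices to prove that

$$E[\text{number of charged instants}]\le CT/R^3. \tag{3.9}$$

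**Case (i): $\lambda\le R^{170}$.** Divide $[0,T)$ into blocks of $w=R^{517}$ instants, the last one possibly shorter. Fix a block. We discard three events.

First, discard the event that $Y_j(k)>2R\lambda$ for some $j$ that is quiet at some $k\le T$. By (3.8) and Lemma 3.1 with $a=R$, it has probability at most $2re^{-R}$.

Second, discard the event that some action is chosen in the block at or after an instant of the block that is charged to it. At most $w$ actions are charged in the block. From its charge to the end of the block, each has probability at most $3/r+w\mu\le4w/r$. So this event has probability at most $4w^3/r$.

Third, let $V_t$ be the new estimate of the action chosen at $t$, defined only if that action is suboptimal and its new count is at most $2R\lambda$. Given the past, $V_t$ has a sub-probability density on $[0,1]$ bounded by $2R\lambda$. Put $\ell=\lceil6\sqrt{wR\lambda}\,\rceil$. By the usual first moment bound for increasing subsequences (cf. [13]), the $V_t$ of the block contain an increasing subsequence of length $\ell$ with probability at most

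$$\binom w\ell\frac{(2R\lambda)^\ell}{\ell!}\le\Big(\frac{2e^2wR\lambda}{\ell^2}\Big)^\ell\le2^{-\ell}.$$

Discard this event too. The total probability discarded is $O(R^{-3})$.

Let $j_1,j_2,\dots$ be the distinct actions charged in the block, and let $t_1<t_2<\cdots$ be their first charged instants in it. The estimate of $j_a$ keeps a constant value $x_a$ from $t_a$ to the end of the block. Almost surely, distinct suboptimal actions never have equal estimates. Since $j_{a+1}$ leads at $t_{a+1}$, we get $x_a<x_{a+1}$.

At $t_a$ the estimate of $j_{a+1}$ was at most $x_a$. So $j_{a+1}$ was chosen during $[t_a,t_{a+1})$, and at the last such instant $t$ we have $V_t=x_{a+1}$. Thus $x_2,x_3,\dots$ is an increasing subsequence of the $V_t$, and at most $\ell$ actions are charged.

The block therefore has at most $2\lambda\ell=O(\sqrt{wR\lambda^3})=O(w/R^3)$ charged instants. Summing over the blocks gives (3.9).

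**Case (ii): $\lambda>R^{170}$.** We show that a block in which many actions are charged raises the leading estimate, and that quiet actions can follow only a limited number of such rises. Put

$$k_1=\lceil r\lambda/R^2\rceil,\qquad w=\lceil r\lambda/R^{160}\rceil,\qquad v=w/r,\qquad W=R^{16}w,$$

$$n_1=\lceil v/R^2\rceil,\qquad n_2=\lfloor R^{74}v\rfloor,\qquad \ell=\lceil w/(\lambda R^3)\rceil .$$

Then $R^{10}\le v\le2\lambda R^{-160}$ and $\ell\ge rR^{-163}$.

Divide $[k_1,T)$ into *periods* of $W$ instants, and each period into *blocks* of $w$ instants, truncating at $T$. There are $O(R^{161})$ blocks. Call a block *busy* if at least $\ell$ distinct actions are charged in it.

Let $Z_j(n)=\sum_{l\le n}(\xi_{j,l}-\frac12)$. Suppose that the first instant of a block charged to $j$ is $t$, and let $n=Y_j(t)$. Say that $j$ *rises* for this block if

$$Z_j(n+l)-Z_j(n)\ge\sqrt{n_1}/8\quad\text{for all }n_1\le l\le n_2 .$$

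This event concerns only entries of row $j$ that are unread at $t$. These entries are i.i.d. uniform given the past and given the entire rows of the actions charged earlier in the block. Hence the indicators of rising, taken in order of first charge, are i.i.d. (If the list ends, continue it with independent copies.) By Lemma 3.5 their mean $q$ is at least $cR^{-38}$.

Outside an event of probability $O(R^{-3})$, the following all hold.

- **(a)** The inequalities of Lemma 3.1 hold with $a=R$, for every action, for $s=0$ and for $s$ the start of any block.
- **(b)** For $j\ne m$ and $n\le n'\le7\lambda$, we have $|Z_j(n)|\le R\sqrt\lambda$. If also $n'-n\le7R^{16}v$, then $|Z_j(n')-Z_j(n)|\le R^9\sqrt v$.
- **(c)** For every busy block, at least $q\ell/2\ge cR^{-41}w/\lambda$ actions rise.

To check this, recall that $r<(R+1)^{2500}$. Statement (a) is a union bound. For (b), apply (F2) on $[0,7\lambda]$ and on $O(R^{144})$ overlapping intervals of length $O(R^{16}v)$ that contain all the relevant pairs $n,n'$. Each application fails with probability at most $2e^{-cR^2}$. For (c), the Chernoff bound for the first $\ell$ indicators gives failure probability at most $e^{-q\ell/8}$ per block.

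Assume (a)–(c) from now on. Let $j$ be quiet at $k\in[k_1,T)$ and put $n=Y_j(k)$. By (3.2), (3.8) and (a), we have $\lambda/R^3\le n\le7\lambda$. Therefore, for $n'\ge n$,

$$\frac{Z_j(n')}{n'}-\frac{Z_j(n)}n=\frac{Z_j(n')-Z_j(n)-(n'-n)Z_j(n)/n}{n'},\qquad\Big|\frac{Z_j(n)}n\Big|\le\frac{R^4}{\sqrt\lambda}. \tag{3.10}$$

*Quiet actions move slowly.* Let $k\le k'$ lie in one period, and let $j$ be quiet at $k'$. By (3.8) and (a), it is chosen at most $6W/r+R\le7R^{16}v$ times between these instants. By (b) and (3.10),

$$|\hat d_j(k')-\hat d_j(k)|\le\frac{R^3}\lambda\Big(R^9\sqrt v+\frac{7R^{20}v}{\sqrt\lambda}\Big)\le D:=\frac{2R^{12}\sqrt v}\lambda. \tag{3.11}$$

*A busy block raises the leading estimate.* For a busy block $B$, let $x(B)$ be the least value of the leader's estimate over the charged instants of $B$. Let $k$ be a later instant of the same period, separated from $B$ by at least one whole block. We claim that

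$$\max_i\hat d_i(k)\ge x(B)+g,\qquad\text{where }g:=\frac{\sqrt v}{128R\lambda}. \tag{3.12}$$

Let $j$ be charged in $B$. Throughout the next block, $p_j\ge p_*(1-\mu)^{2w}\ge p_*/2$. By (a), it is chosen there at least $v/(4R)-R\ge n_1$ times.

Suppose that $j$ leads $h_j$ times in the period. It is quiet at the start of the period, so $p_j\le3/r+\mu h_j$ throughout the period. By (a), it is chosen at most $7R^{16}v+2W\mu h_j$ times in the period. This can exceed $n_2$ only if $h_j>R^{74}v/(4W\mu)$. Since $\sum_jh_j\le W$, the number of such actions is at most

$$\frac{4W^2\mu}{R^{74}v}=\frac{4w}{R^{42}\lambda}.$$

For large $R$ this is less than the number of rising actions given by (c). So some rising action is chosen between $n_1$ and $n_2$ times from its first charge in $B$ up to $k$.

Apply (3.10) to this action. We have $n'\le8\lambda$ and

$$n_2R^4/\sqrt\lambda\le\sqrt{2v}/R^2\le\sqrt{n_1}/16 .$$

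Its estimate has therefore grown by at least $\sqrt{n_1}/(128\lambda)\ge g$. This proves (3.12).

*Busy blocks are rare.* Let $B_0,\dots,B_h$ be busy blocks of one period, in increasing order, with no two adjacent and $h\ge1$. By (3.12), $x(B_h)\ge x(B_0)+hg$.

At some instant of $B_0$ all estimates are at most $x(B_0)$. An action is quiet when it is charged, so (3.11) gives $x(B_h)\le x(B_0)+D$. Hence $h\le D/g=256R^{13}$.

A period therefore has $O(R^{13})$ busy blocks, and these contain $O(W/R^3)$ instants. Every other block has at most $2\lambda(\ell-1)\le2w/R^3$ charged instants. The instants before $k_1$ and the discarded event each contribute $O(T/R^3)$ to the expectation. This proves (3.9). □

**Lemma 3.7:** If $1\le\theta^2\lambda\le(\ln R)/1512$, then $\mathrm{Prob}[p_m(T)\le1/2]\ge1/2$.

*Proof:* Call $j\ne m$ *misleading* if the average of the first $n$ entries of row $j$ exceeds $\frac12+\theta$ for every $n\in[\lambda/10,7\lambda]$.

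The density $1+36\theta(x-\frac12)$ on $[0,1]$ has mean $\frac12+3\theta$. Under this density, (F2) shows that a row is misleading with probability at least $1-e^{-0.8\theta^2\lambda}>1/2$. Its relative entropy with respect to the uniform law is at most its $\chi^2$ divergence, which is $108\theta^2$. By (F3), a uniform row is misleading with probability at least

$$\tfrac14e^{-1512\theta^2\lambda}\ge1/(4R).$$

The rows are independent. So, with probability $1-O(R/r)$, at least $r/(8R)$ actions are misleading.

Condition on the table, and apply Lemma 3.1 with $s=0$ and $a=\lambda/40\ge10$. By Markov's inequality, its inequalities hold for at least half of the misleading actions, except with probability $4e^{-10}$. By Lemma 3.6, fewer than $r/(16R)$ suboptimal actions have $\Lambda_j(T)>3\lambda$, except with probability $O(1/R)$.

Thus, with probability at least $1/2$, some misleading $j$ satisfies both the inequalities of Lemma 3.1 and $\Lambda_j(T)\le3\lambda$. Using (3.3), we get $\lambda/10\le Y_j(k)\le7\lambda$ for $k_0\le k\le T$. So $\alpha_m$ does not lead at any of these instants, and $p_m(T)\le(1-\mu)^{T-k_0}\le e^{1-R}\le1/2$. □

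**Theorem 3.2:** For all $r\ge2$, $\theta\le1/20$, $\epsilon\le1/4$ and $\delta\le\delta_0$,

$$K_c\ge c\,\frac r{\theta^2}\Big(\ln\frac1\delta\,\ln\frac1\epsilon+\min\Big\{\ln r\,\ln\frac1\epsilon,\ r^{1/2500}\Big\}\Big). \tag{3.13}$$

If in addition $\delta\le1/r$ or $\epsilon\ge\exp(-r^{1/5000})$, then

$$K_c\asymp\frac r{\theta^2}\ln\frac r\delta\,\ln\frac1\epsilon .$$

*Proof:* Suppose that $\mu$ and $K$ satisfy (2.1). By (3.7) we have $\mu\le1/2$, so $\rho\le2\mu$. Then (3.5) gives

$$K\ge\tfrac14r\lambda\ln(1/\epsilon). \tag{3.14}$$

Together with (3.7), this gives the first term of (3.13). If $r\le r_0$, the second term is at most a constant multiple of the first.

Let $r>r_0$. If $\theta^2\lambda>(\ln R)/1512$, then (3.14) gives $K\ge cr\theta^{-2}\ln r\,\ln(1/\epsilon)$. Otherwise Lemma 3.7 applies, and $K>T\ge cr^{1+1/2500}\theta^{-2}$. This proves (3.13).

If $\delta\le1/r$, then $\ln(r/\delta)\le2\ln(1/\delta)$. If $\epsilon\ge\exp(-r^{1/5000})$, then $\ln r\,\ln(1/\epsilon)\le Cr^{1/2500}$. In either case (3.13) matches Theorem 3.1. □

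### D. The Exact Constant for Algorithm CPursuit

Let $\mathrm{Li}_2(z)=\sum_{n\ge1}z^n/n^2$ and put $H(u)=\mathrm{Li}_2(\kappa(u)/r)$.

For $0<z<1$, the function $-\ln(1-ze^{-\rho t}/r)$ decreases in $t$. Its integral over $[0,k]$ is $\rho^{-1}[\mathrm{Li}_2(z/r)-\mathrm{Li}_2(ze^{-\rho k}/r)]$. Also, $\mathrm{Li}_2(ay)\le a\,\mathrm{Li}_2(y)$ for $a,y\in[0,1]$. Comparing sums with integrals gives

$$\prod_{t<k}(1-zb_t)\le e^{-(1-e^{-\rho k})\mathrm{Li}_2(z/r)/\rho},\qquad\prod_{t\ge0}(1-zb_t)\ge\tfrac12e^{-\mathrm{Li}_2(z/r)/\rho}. \tag{3.15}$$

**Theorem 3.3:** Fix $r\ge2$ and $\theta\in(0,1)$.

i) Let $F(\mu)=\sup_\Omega\mathrm{Prob}[p_m(k)\not\to1]$. Then $F(\mu)\le e^{-H(\theta)/\rho}$ for every $\mu$, and
$$\lim_{\mu\to0}\mu\ln F(\mu)=-H(\theta).$$

ii) As $\epsilon$ and $\delta$ tend to $0$, at any relative rate,
$$K_c=(1+o(1))\,\frac{\ln(1/\delta)\ln(1/\epsilon)}{H(\theta)} .$$

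*Proof:* *Upper bound in i).* If $p_m(k)\not\to1$, some $j\ne m$ leads infinitely often. By (3.4) and Lemma 3.1, it is almost surely chosen infinitely often, so $\hat d_j(k)\to d_j$. Hence $\liminf\hat d_m(k)\le d_m-\theta$.

By the strong law, $\alpha_m$ is then chosen only finitely often, and $\hat d_m(k)\le d_m-\theta$ for all large $k$. By Lemma 3.2 and (3.15), this has probability at most $\gamma$ for every $\gamma>e^{-H(\theta)/\rho}$.

*Lower bounds in i) and ii).* Let $x$ attain the minimum defining $J(\theta)$. Give $\alpha_m$ Bernoulli reactions with mean $x+\theta$, and give the other actions the constant reaction $x$. Put

$$S_l=\sum_{a\le l}(\xi_{m,a}-x),\qquad q(n)=\mathrm{Prob}[S_1<0,\dots,S_n<0].$$

We use the cyclic shift argument of [14]. If $S_n<0$, the shift that starts after the last maximum of $S_0,\dots,S_n$ has only negative partial sums. Hence $q(n)\ge\mathrm{Prob}[S_n<0]/n$.

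This lower bound is positive for every $n$, and by Stirling's formula it equals $e^{-(J(\theta)+o(1))n}$. So for each $J'>J(\theta)$ there is a constant $a_1>0$ with $q(n+1)\ge a_1e^{-J'n}$ for all $n\ge0$.

Take independent uniform variables $U_k$, and let $\alpha_m$ be chosen exactly when $U_k\le p_m(k)$. The number $N$ of instants with $U_k\le b_k$ is almost surely finite and independent of the table. If $S_1,\dots,S_{N+1}$ are all negative, induction on $k$ shows that $\alpha_m$ never leads and $p_m(k)=b_k$. Therefore

$$\mathrm{Prob}[p_m(k)\to0]\ge Eq(N+1)\ge a_1\prod_{k\ge0}\big(1-(1-e^{-J'})b_k\big).$$

By (3.15), for each $H'>H(\theta)$ there is a constant $a_2>0$, independent of $\mu$, such that this probability is at least $a_2e^{-H'/\rho}$. This completes i). It also shows that (2.1) forces $1/\rho\ge\ln(a_2/\delta)/H'$. With (3.5), this gives the lower bound in ii).

*Upper bound in ii).* Fix $0<\eta<\theta/2$ and choose

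$$\rho=\frac{(1-\eta)H(\theta-\eta)}{\ln(2r/\delta)},\qquad k_2=\Big\lceil\frac{\ln(1/\eta)}\rho\Big\rceil,\qquad N_2=\frac{\ln(2r/\delta)}{\kappa(\eta)} .$$

Apply Lemma 3.2 twice to each action with $\gamma=\delta/(2r)$, once with $u=\theta-\eta$ and once with $u=\eta$. Using (3.15), we find that with probability at least $1-\delta$, for all $k\ge k_2$ and $j\ne m$:

- $\hat d_m(k)>d_m-\theta+\eta$ and $\hat d_j(k)<d_m-\eta$;
- if $\Lambda_j(k)\ge N_2$, then $\hat d_j(k)<d_m-\theta+\eta$, so $j$ does not lead;
- if $\Lambda_m(k)\ge N_2$, then $\hat d_m(k)>d_m-\eta$, so $m$ leads.

Put $N_3=\lceil N_2+1/\mu\rceil$. By (3.4), an action that has led $N_3$ times has $\Lambda_i\ge N_2$. So each $j\ne m$ leads at most $N_3$ times from $k_2$ on. By instant $k_2+rN_3$, the action $\alpha_m$ has led at least $N_3$ times, and it leads forever after.

For fixed $r,\theta,\eta$ we have $k_2+rN_3=O(1/\rho)$. Thus $K_c\le(\ln(1/\epsilon)+O(1))/\rho$. Let $\epsilon,\delta\to0$ and then $\eta\to0$, using the continuity of $H$. □

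## IV. Pursuit Algorithm: Discrete Case

**Algorithm DPursuit:** Fix a positive integer $n_L$, put $\tau=1/(rn_L)$, and set $p_i(0)=1/r$. At instant $k$, draw $\alpha(k)$, update its estimate, and set

$$p_j(k+1)=\max\{p_j(k)-\tau,0\}\quad\text{for }j\ne M(k).$$

The leader receives the remaining probability. We let the recursion run for all $k$.

### A. Analysis of Algorithm DPursuit

In this section $\lambda=n_L/r$ and $b_k=\max\{1-k/n_L,0\}/r$. With these definitions (3.2) and (3.3) remain true. No probability vanishes before instant $n_L$, so at each earlier instant the leader gains exactly $(r-1)\tau$.

**Lemma 4.1:** Lemmas 3.3 and 3.4 hold for DPursuit.

*Proof:* Their proofs use (3.2), (3.3), and the fact that $p_i(k)=b_k$ until $\alpha_i$ has led. The only other step that depends on the algorithm concerns an action $\alpha_i$ that leads at most $16\lambda$ times, all before $k_0$.

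Under DPursuit such an action always has $p_i\le1/r+16\lambda r\tau=17/r$. Its probability is zero from instant $k_0+17n_L\le18n_L$ on. Hence $\Lambda_i(\infty)\le306\lambda$, and Lemma 3.1 with $a=3$ again gives $Y_i(k)\le\lfloor700\lambda\rfloor$ for all $k$. □

**Theorem 4.1:** Let $K'$ be given by (3.6).

i) Let $n_L>K'$. For every problem in $\Omega$, with probability at least $1-\delta$,
$$1-p_m(k)\le\tau\max\{n_L+rK'-k,0\}\quad\text{for all }k\ge n_L .$$
Consequently, $K_d\le K'\min\{r+1,1/\epsilon\}+1$.

ii) If $\theta\le1/20$, $\epsilon\le1/4$ and $\delta\le\min\{\delta_0,1/r\}$, then
$$K_d\asymp\frac r{\theta^2}\ln\frac1\delta\,\min\Big\{r,\frac1\epsilon\Big\}.$$

*Proof:* i) On the event of Lemma 3.3, for $j\ne m$ and $k\ge K'$,

$$p_j(k)=\tau\max\{n_L+rL_j(K')-k,0\}.$$

For $k\ge n_L$, sum over $j$ and use $\sum_jL_j(K')\le K'$. This gives the stated inequality.

If $n_L=K'+1$, it gives $p_m(k)=1$ for $k\ge(r+1)K'+1$. If $n_L=\lfloor K'/\epsilon\rfloor+1$, it gives $1-p_m(k)\le K'/n_L<\epsilon$ for $k\ge n_L$.

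ii) The upper bound follows from i). For the lower bound, suppose that $n_L$ and $K$ satisfy (2.1). For $k\le n_L/2$ we have $1-p_m(k)\ge(r-1)b_k\ge1/4$. Therefore

$$K>n_L/2. \tag{4.16}$$

By Lemma 4.1, $n_L\ge cr\theta^{-2}\ln(1/\delta)$. This settles the case $r<24$, so assume $r\ge24$.

Put $n=\lfloor c_1\theta^{-2}\ln(1/\delta)\rfloor$ and $n_1=\lceil n/r\rceil$, where $c_1$ is a small absolute constant. By choosing first $c_1$ and then $\delta_0$ small enough, we have $1\le n\le n_L/(2r)$.

Give $\alpha_m$ reactions with density $1+12\theta(x-\frac12)$ on $[0,1]$, so that $d_m=\frac12+\theta$. Give one action $\alpha_j$ the constant reaction $\frac12$, and give all others the constant reaction $0$. The leader is then always $m$ or $j$.

Let $A$ be the event that the average of the first $l$ entries of row $m$ is below $\frac12$ for every $l\in[n_1,17n]$. Let $P_0$ be the law under which this row is uniform. By Lemma 3.5 and symmetry, $P_0(A)\ge cr^{-1/2}$.

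The likelihood ratio $f$ of the first $17n$ entries satisfies $E_0f^{-2}=(1-36\theta^2)^{-17n}$. Hölder's inequality gives $P_0(A)\le\mathrm{Prob}[A]^{2/3}(E_0f^{-2})^{1/3}$. For small enough $c_1$ and $\delta_0$, and since $\delta\le1/r$, it follows that

$$\mathrm{Prob}[A]\ge cr^{-3/4}e^{-C\theta^2n}\ge c\,\delta^{7/8}>2\delta .$$

Given the table, the inequalities of Lemma 3.1 with $i=m$, $s=0$ and $a=2$ hold with probability greater than $1/2$. So these inequalities and $A$ hold together with probability greater than $\delta$. We work on this event.

First, $Y_m(12n)\ge n_1$. This is trivial if $n\le r$. Otherwise (3.2) gives $Y_m(12n)\ge1+3n/r-2\ge n_1$.

Next, $\alpha_m$ does not lead during $[12n,rn)$. Suppose that it does, and let $k$ be the first such instant. Up to $k$ we have $p_m\le1/r+12n/n_L\le7/r$. Hence $\Lambda_m(k)\le7n$ and $n_1\le Y_m(k)\le14n+3\le17n$. The event $A$ then gives $\hat d_m(k)<\frac12$, a contradiction.

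Thus $\alpha_j$ leads at least $rn-12n\ge rn/2$ times before instant $rn$. At the instant $k_3=\lfloor r^2n/4\rfloor\ge rn$,

$$p_j(k_3)\ge\tau\Big(n_L+\frac{r^2n}2-k_3\Big)\ge\frac{rn}{4n_L}.$$

If $rn/(4n_L)\ge\epsilon$, then (2.1) forces $K>k_3$. Otherwise (4.16) gives $K>rn/(8\epsilon)$. In both cases $K\ge c\,rn\min\{r,1/\epsilon\}$. □

## V. Discussion

For $\delta\le1/r$, Theorems 3.1 and 4.1 remove the factor $\ln(r\theta^{-2}\ln(1/\delta))$ from the bounds stated in [1]. The lower bounds show that the resulting orders cannot be improved.

*Numerical Results:* Table I gives the bounds for three cases tabulated in [1], all with $r=2$ and $\epsilon=0.1$.

**TABLE I**

| $\theta$ | $\delta$ | CPursuit, [1] | Theorem 3.1 | DPursuit, [1] | Theorem 4.1 |
|---|---|---|---|---|---|
| 0.5 | 0.1 | 4551 | 337 | 4843 | 307 |
| 0.5 | 0.001 | 11703 | 856 | 12456 | 778 |
| 0.2 | 0.1 | 37555 | 2002 | 39969 | 1819 |

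Two-sided bounds also let us compare the algorithms themselves. Under the hypotheses of Theorem 4.1 ii),

$$\frac{K_d}{K_c}\asymp\frac{\min\{r,1/\epsilon\}}{\ln(1/\epsilon)} .$$

So $K_d$ does saturate as $\epsilon\to0$, as observed in [1] for two actions. However, discretization gains more than a constant factor only when $\ln(1/\epsilon)$ is much larger than $r$. At $\epsilon=1/r$ it loses a factor of order $r/\ln r$ in the worst case.

Two ranges remain open. For CPursuit with both $\delta>1/r$ and $\epsilon<\exp(-r^{1/5000})$, our bounds differ by a factor of at most order $\ln r$. For DPursuit with $\delta>1/r$, we have not matched the upper bound. The constants in Theorem 3.2 are very small and have not been optimized.

## VI. Conclusion

We have determined the order of the number of iterations needed by both pursuit algorithms in the ranges stated above. For the continuous algorithm we have also found the exact leading constant and error exponent.

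The criterion (2.1) was modeled in [1] on PAC learning, and the two can now be compared quantitatively. An unrestricted learner can identify the optimal action with $O(r\theta^{-2}\ln(1/\delta))$ samples [8], and this order is optimal [9]. For fixed $\epsilon$, CPursuit needs order $r\theta^{-2}\ln(r/\delta)$, which is also the cost of sampling all actions equally often.

By Theorem 3.3 i), a step of order $\theta^2/(r\ln(1/\delta))$ already gives eventual convergence with probability $1-\delta$. The additional term $\ln r$ therefore comes from the time that pursuit takes to correct many overestimated actions.
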